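# Selection under Correlated-Output Differential Privacy: A Topological Barrier and Applications to Dark Pools

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chiang, David, Gama and Lebeda introduced *round-differential-privacy* for a curator who returns a private output to each of $n$ clients. It adds a second requirement to input privacy: each client's output must be nearly independent of all the others. They asked for general-purpose mechanisms in this model, such as a counterpart of the exponential mechanism. We study this question for selection among $m$ candidates, where the exponential mechanism has regret $O(\log m/\varepsilon)$.

Suppose that input privacy is pure with $\varepsilon\le 1/(15\ln m)$, and that the output privacy parameters are small absolute constants. We prove that every round-differentially-private mechanism then has regret $\Omega(\min\{n,m/\varepsilon\})$. Output privacy thus raises the number of clients needed for accurate selection from logarithmic to linear in $m$. We give a general mechanism that matches this bound up to a factor $O(\log m)$.

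For approximate input privacy and output parameter $\eta$, we show that the optimal regret is $\sqrt m/(\varepsilon\eta)$ up to logarithmic factors. This holds when $\varepsilon\eta\le 1/(200\sqrt m)$, $\eta$ is at most a small constant, both $\delta$-parameters are inverse-polynomially small, and $n$ is polynomially large. Both lower bounds are topological. In dark pools, the pure bound applies to the choice of a clearing price when orders may accept arbitrary sets of prices, whereas limit orders admit polylogarithmic regret.

**Keywords and phrases** Differential Privacy, Correlated Outputs, Private Selection, Morse Theory, Dark Pools

## 1 Introduction

In the trusted curator model of Chiang et al. [5], every client submits a private input and receives a private output, and all clients but one may collude. *Input privacy* bounds what the coalition learns about the honest input. *Correlated-output privacy* bounds what it learns about the honest output once all inputs are fixed. Their conjunction is *round-differential-privacy* (round-DP).

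The main open problem of [5] is to find reusable techniques for this notion, in the manner of the Laplace, Gaussian and exponential mechanisms. The last of these is the pressing case, since the double auction of [5] uses it to choose a clearing price.

The exponential mechanism [14] solves *selection*. Clients assign scores to $m$ candidates, and it returns a candidate whose total score is within $O(\log m/\varepsilon)$ of the best in expectation. Sending that candidate to every client preserves input privacy, but makes the outputs perfectly correlated. A round-DP mechanism must give each client its own, nearly independent, good candidate. We ask whether this can be done at a cost polylogarithmic in $m$.

Write $\varepsilon$ and $\eta$ for the input and output privacy parameters. We prove the following.

- **An exponential separation (Theorem 5).** Let $\delta^{\mathsf{in}}=0$, $m\ge4$, $\varepsilon\le 1/(15\ln m)$, $\eta\le10^{-3}$ and $\delta^{\mathsf{out}}\le 10^{-7}$. Then every mechanism has regret $\Omega(\min\{n,m/\varepsilon\})$. At $\varepsilon=1/(15\ln m)$, reducing regret to a small constant fraction of $n$ takes $\Omega(m\log m)$ clients. Without output privacy, $O(\log^2m)$ clients suffice.
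- **A general mechanism (Theorem 3).** Any private estimate of *all* the scores, with exponential error tails, yields a round-DP selection mechanism. For fixed output parameters, this matches Theorem 5 up to a factor $O(\log m)$.
- **Approximate input privacy (Theorem 10).** Let $\eta\le1/50$ and $\varepsilon\eta\le1/(200\sqrt m)$, with inverse-polynomially small $\delta$-parameters and polynomially many clients. Then the regret is $\Omega(\sqrt m/(\varepsilon\eta))$. The general mechanism matches this up to logarithmic factors.
- **Clearing prices (Corollary 11).** Under the assumptions of Theorem 5, its bound holds for price selection in the order format of [5]. With limit orders, polylogarithmic regret is achievable.

In these regimes, choosing a good candidate costs about as much as privately estimating every score. We do not prove a polynomial lower bound when $\varepsilon$ and $\eta$ are both constants independent of $m$.

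The argument starts from near-independence. It forces the empirical distribution of the outputs to concentrate around a *deterministic* function $p(\mathbf x)$ of the inputs, so the curator is in effect releasing $p(\mathbf x)$ privately. If inputs varied continuously, a degree argument would show that an accurate $p$ takes exponentially many well-separated values. Pure privacy cannot support that many.

Inputs are discrete, however. Ordinary interpolation across a cell of dimension $k$ stays near the actual values of $p$ only if the privacy parameters are polynomially small in $k$. We instead fill the cells inside superlevel sets of Gaussian mixtures, whose high-dimensional homology vanishes (Lemma 9). This loses a factor $k^{O(\varepsilon)}$, which is constant for $\varepsilon=O(1/\log k)$.

### 1.1 Related Work

**Private outputs and markets.** Input privacy is the add/remove form of joint differential privacy [13]. By the billboard lemma [12], the exponential mechanism satisfies it. Diana et al. [7] study jointly private call auctions, without a requirement on output correlation. The recent survey [1] covers the mechanisms of [5]. We know of no published general mechanism for round-DP, and no published lower bound for selection under it.

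**Private selection.** The logarithmic cost of selection is optimal in the central model, even under approximate privacy [19]. The cost is at least linear in $m$ in the local model [20], and polynomial lower bounds hold for shuffle protocols with few messages [4]. These results restrict what the curator can see. Here the curator sees everything. Private multi-sampling [6] also asks for many independent outputs, but there the dataset is itself random, whereas round-DP constrains every fixed input.

**Techniques.** Topological obstructions to stable outputs appear in work on list replicability [3, 8]. We follow that work in using topology to locate hard inputs. Its parameter spaces are continuous, and its conclusions concern list size rather than privacy. Packing arguments come from Hardt and Talwar [11]. Superlevel sets of Gaussian mixtures are a familiar object in topological data analysis [2]. The derivative estimate in Theorem 10 is of Cramér–Rao type, as in lower bounds for unbiased mechanisms [17].

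## 2 Preliminaries

**Round-differential-privacy.** A mechanism maps inputs $\mathbf x=(x_1,\dots,x_n)$ to random outputs $Y_1,\dots,Y_n$. Any input may be a *dummy*. Two input vectors are *$h$-neighbours* if they differ only at client $h$, where one of them has a dummy. Write $Y_{-h}$ for all outputs except $Y_h$.

▶ **Definition 1 (Round-DP [5]).** *A mechanism is $(\varepsilon,\delta^{\mathsf{in}})$-$(\eta,\delta^{\mathsf{out}})$-round-DP if, for every client $h$ and event $\mathcal A$, the following hold.*

*(a) For all $h$-neighbours $\mathbf x,\mathbf x'$,*
$$\Pr_{\mathbf x}[Y_{-h}\in\mathcal A]\le e^{\varepsilon}\Pr_{\mathbf x'}[Y_{-h}\in\mathcal A]+\delta^{\mathsf{in}}.$$

*(b) For all $\mathbf x$, and all $S$ with $0<\Pr_{\mathbf x}[Y_h\in S]<1$,*
$$\Pr_{\mathbf x}[Y_{-h}\in\mathcal A\mid Y_h\in S]\le e^{\eta}\Pr_{\mathbf x}[Y_{-h}\in\mathcal A\mid Y_h\notin S]+\delta^{\mathsf{out}}.$$

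Throughout, $0<\varepsilon<1$, $0<\eta\le 1$ and $m\ge2$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_*$ is the sum of the singular values of a matrix. For distributions $P,Q$, let $H^2(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$. This quantity is jointly convex.

**Topology.** Homology has integer coefficients. We use two classical facts.

**(T1)** [15, §3] Let $F$ be a smooth function with nondegenerate critical points and compact sublevel sets. Each sublevel set at a regular value has the homotopy type of a CW complex with one cell per critical point in that set. The dimension of the cell is the number of negative eigenvalues of the Hessian at that point.

**(T2)** (Acyclic carriers [16, §13].) Let $\varphi,\varphi'$ be chain maps from a finite cubical complex to the singular chains of a space, both sending vertices to points. Suppose each cell $\sigma$ has a contractible set $D(\sigma)$ that supports $\varphi(\sigma)$ and $\varphi'(\sigma)$, with $D(\sigma')\subseteq D(\sigma)$ whenever $\sigma'\subseteq\sigma$. Then $\varphi$ and $\varphi'$ agree on homology.

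## 3 Round-differentially-private selection

▶ **Definition 2 (Selection).** *Each input vector determines scores $q(\mathbf x)\in\mathbb R^m$, and each output lies in $[m]$. The regret of a mechanism is the supremum of*
$$\mathbb E\big[\max_a q_a(\mathbf x)-q_{Y_i}(\mathbf x)\big]$$
*over all $\mathbf x$ and all non-dummy clients $i$. Unless stated otherwise, $x_i\in[0,1]^m$ and $q(\mathbf x)=\sum_i x_i$, with dummies contributing zero.*

Our mechanism uses two layers of randomness. A shared noisy estimate of the scores protects the inputs. Each client then receives an independent draw, at a temperature high enough that the draw says little about the shared noise.

> **rDP-Select** (parameter $T$)
> 1. Compute an estimate $\tilde q$ of $q(\mathbf x)$ with an $(\varepsilon,\delta^{\mathsf{in}})$-differentially private algorithm. Keep $\tilde q$ secret.
> 2. Independently for each client $i$, return $Y_i=a$ with probability proportional to $\exp(\tilde q_a/T)$.

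▶ **Theorem 3.** *Let $q$ be any score function. Suppose that $\mathbb E\exp(\|\tilde q-q(\mathbf x)\|_\infty/b)\le e^{\Lambda}$ for every $\mathbf x$. Let $0<\delta\le\eta/4$, and set $B=2b(\Lambda+\ln(2/\delta))$ and $T=16B/\eta$. Then rDP-Select is $(\varepsilon,\delta^{\mathsf{in}})$-$(\eta,\delta)$-round-DP and has regret at most $T\ln m+2b\Lambda$.*

▶ **Corollary 4.** *For $0<\delta=\delta^{\mathsf{out}}\le\eta/4$, selection admits round-DP mechanisms with regret*
$$O\!\left(\frac{(m+\log(1/\delta))\log m}{\varepsilon\eta}\right)\quad\text{if }\delta^{\mathsf{in}}=0,$$
$$O\!\left(\frac{\sqrt{m\log(2/\delta^{\mathsf{in}})\log(m/\delta)}\,\log m}{\varepsilon\eta}\right)\quad\text{if }0<\delta^{\mathsf{in}}<1.$$

All proofs are in Appendix A.

## 4 Lower bounds

### 4.1 Pure input privacy

▶ **Theorem 5.** *There is an absolute constant $c>0$ such that, for all $n\ge2$, $m\ge4$ and $\varepsilon\le1/(15\ln m)$, every $(\varepsilon,0)$-$(10^{-3},10^{-7})$-round-DP selection mechanism has regret at least $c\min\{n,m/\varepsilon\}$. This holds even for inputs in $\{0,1\}^m$.*

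Regret never exceeds $n$. Hence Corollary 4 matches Theorem 5 up to a factor $O(\log m)$ for every $n$. We have not optimized the constants. The theorem follows from a statement with general parameters.

▶ **Proposition 6.** *Let $\varepsilon\le1/20$ and $\delta^{\mathsf{out}}\le\eta^2/4$. Let $k,s$ be integers with*
$$2\le k\le m/2,\qquad \eta k^{5\varepsilon}\le 1/700,\qquad 3\le s\le k/(2\varepsilon),\qquad n\ge s+2k/\eta^2.$$
*Then every $(\varepsilon,0)$-$(\eta,\delta^{\mathsf{out}})$-round-DP selection mechanism has regret greater than $s/400$.*

In particular, the bound $\Omega(m/\varepsilon)$ also holds for constant $\varepsilon\le1/20$ if $\eta\le m^{-5\varepsilon}/700$, $\delta^{\mathsf{out}}\le\eta^2/4$ and $n\ge m/\varepsilon+m/\eta^2$.

**Receivers.** Label $2k$ of the candidates $\pm1,\dots,\pm k$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and put $e_{-j}=-e_j$. For a distribution $p$ on the candidates, define
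$$\Phi(p)=\sum_{j=1}^k\big(\sqrt{p_j}-\sqrt{p_{-j}}\big)e_j .$$
Note that $\|\Phi(p)\|\le1$.

Reserve $N\ge 2k/\eta^2$ clients, called *receivers*, who always submit the non-dummy input $0$. Let $\hat p$ be the empirical distribution of their outputs. Set
$$p(\mathbf x)=\mathbb E_{\mathbf x}\hat p,\qquad V=\Phi(\hat p),\qquad v(\mathbf x)=\Phi(p(\mathbf x)).$$
The random vector $V$ is differentially private with respect to every other client. Output privacy makes it an accurate estimate of $v(\mathbf x)$.

▶ **Lemma 7.** *If Definition 1(b) holds with $\delta^{\mathsf{out}}\le\eta^2/4$, then $\mathbb E_{\mathbf x}\|V-v(\mathbf x)\|^2\le25\eta^2$ for every $\mathbf x$.*

Low regret, in turn, constrains the direction of $v(\mathbf x)$.

▶ **Lemma 8.** *Let $I\subseteq\{\pm1,\dots,\pm k\}$ contain no pair $\{a,-a\}$, and let $p(I)\ge0.99$. Then some unit vector $w$ is a nonnegative combination of $\{e_a:a\in I\}$ and satisfies $\langle w,\Phi(p)\rangle\ge0.89$.*

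**Filling the grid.** Divide $Q=[0,s]^k$ into unit cubes, with vertex set $G=\{0,\dots,s\}^k$. The next lemma extends a privately releasable function from $G$ to $Q$, in the sense of homology, while staying close to values the function actually takes.

▶ **Lemma 9.** *Let $v:G\to\mathbb R^k$, $\rho>0$ and $0\le\kappa\le1/10$. Let $(P_g)_{g\in G}$ be finitely supported distributions on $\mathbb R^k$ such that*

- *$P_g\le e^\kappa P_{g'}$ whenever $g,g'$ are adjacent, and*
- *$P_g\{w:\|w-v(g)\|\le\rho\}\ge0.96$ for every $g$.*

*Then there is a chain map $\varphi$ from the cells of $Q$ to the singular chains of $\mathbb R^k$, with $\varphi(g)=v(g)$ on vertices, such that each $\varphi(\sigma)$ is supported within distance $5\rho k^{5\kappa/2}$ of $\{v(g):g\text{ a vertex of }\sigma\}$.*

To prove Proposition 6, we realize $G$ using only $s$ clients. Lemmas 8 and 9 show that the values of $v$ come close to every point of a $k$-dimensional ball, so $2^k$ of them are well separated. Lemma 7 and input privacy allow only about $e^{\varepsilon s}$ such values.

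### 4.2 Approximate input privacy

When $\delta^{\mathsf{in}}>0$, the curator can run the exponential mechanism independently for each client. For $\delta^{\mathsf{in}}\le1/e$, advanced composition [10] gives regret $O(\sqrt{n\log(1/\delta^{\mathsf{in}})}\log m/\varepsilon)$. The exponential gap in the *number of clients* is therefore specific to pure input privacy. For large $n$ and small privacy parameters, however, the *regret* remains polynomial in $m$.

▶ **Theorem 10.** *There are absolute constants $c,C>0$ such that the following holds. Suppose*
$$\eta\le\frac1{50},\qquad \varepsilon\eta\le\frac1{200\sqrt m},\qquad \delta^{\mathsf{in}}\le\frac{\varepsilon\eta}{2\sqrt m},\qquad \delta^{\mathsf{out}}\le\frac{\eta^2}4,\qquad n\ge C\Big(\frac{m^{3/2}}{\varepsilon\eta}+\frac m{\eta^2}\Big).$$
*Then every $(\varepsilon,\delta^{\mathsf{in}})$-$(\eta,\delta^{\mathsf{out}})$-round-DP selection mechanism has regret at least $c\sqrt m/(\varepsilon\eta)$.*

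## 5 Round-DP clearing prices

An order in the double auction of [5] consists of a direction and an arbitrary subset of $m$ prices. The score of price $a$ is the matched volume $\min(B_a,S_a)$, where $B_a$ and $S_a$ count the buyers and sellers who accept it.

**Public prices.** The auction of [5] publishes a price drawn by the exponential mechanism. This does not satisfy correlated-output privacy, contrary to Theorem 15 there. Take two prices and an honest buyer who accepts only the first, and let all other orders be dummies. The published price is uniform. At the first price, fuzzy matching fills the order with positive probability, and at the second it never does.

The second price therefore has probability $0$ given a fill, and at least $1/2$ given no fill. Public outputs belong to the adversary's view, so the guarantee fails for every $\delta^{\mathsf{out}}<1/2$. This example does not concern volume matching at an external price.

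**Private prices.** A natural repair is to send each trader a private price. Its cost depends on the order format. In a *limit order*, a buyer accepts all prices up to some limit, and a seller accepts all prices from some limit upwards.

▶ **Corollary 11.** *Consider selection with scores $\min(B_a,S_a)$.*

*(a) If orders may accept arbitrary sets of prices, then the regret is $\Omega(\min\{n,m/\varepsilon\})$ under the assumptions of Theorem 5.*

*(b) If all orders are limit orders and $0<\delta\le\eta/4$, then some $(\varepsilon,0)$-$(\eta,\delta)$-round-DP mechanism has regret $O(\log^2m\cdot\log(m/\delta)/(\varepsilon\eta))$.*

Part (b) covers the choice of prices only. Matching and settlement require their own analysis.

## 6 Future work

The main remaining case is that of constant $\varepsilon$ and $\eta$, for both pure and approximate input privacy. In the pure case, it would suffice, for small constants, to remove the factor $k^{5\kappa/2}$ from Lemma 9. It also remains open whether the factor $\log m$ in Corollary 4 is necessary.

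## A Proofs

**Proof. (Theorem 3)** The outputs are a post-processing of $\tilde q$, which gives input privacy. Let $D=\|\tilde q-q(\mathbf x)\|_\infty$. Jensen's inequality gives $\mathbb ED\le b\Lambda$. Step 2 loses at most $T\ln m$ in expectation against the scores $\tilde q$, so the regret is at most $T\ln m+2b\Lambda$.

For output privacy, fix $\mathbf x$, $h$, $\mathcal A$ and a nonempty proper subset $S$ of $[m]$. Let $L_S$ be the probability that Step 2 returns an element of $S$, divided by the same probability computed with the true scores. Then
$$e^{-\beta}\le L_S\le e^\beta,\qquad\text{where }\beta=2D/T.$$
If $D\le B$, then $\beta\le\eta/8$. If $D>B$, then $B\ge2b$ gives $\beta\le D/(2b)\le D/b-B/(2b)$. Hence
$$\Pr[D>B]\le\mathbb E[e^\beta\mathbf 1_{D>B}]\le e^{\Lambda-B/(2b)}=\delta/2.$$

Put $\psi=\Pr[Y_{-h}\in\mathcal A\mid\tilde q]$ and $\gamma=\mathbb E[\psi\mathbf 1_{D\le B}]$. The outputs are independent given $\tilde q$, so
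$$\Pr[Y_{-h}\in\mathcal A\mid Y_h\in S]=\frac{\mathbb E[\psi L_S]}{\mathbb E L_S}\le\frac{e^{\eta/8}\gamma+\delta/2}{e^{-\eta/8}(1-\delta/2)}.$$
The same identity for the complement of $S$ gives
$$\Pr[Y_{-h}\in\mathcal A\mid Y_h\notin S]\ge\frac{e^{-\eta/8}\gamma}{e^{\eta/8}+\delta/2}.$$
The first probability is therefore at most $e^{\eta/2}\frac{1+\delta/2}{1-\delta/2}$ times the second, plus $\delta$. This factor is at most $e^\eta$, because $\delta\le\eta/4$. ◀

**Proof. (Corollary 4)** For pure privacy, add noise $Z$ with density proportional to $\exp(-\varepsilon\|Z\|_\infty)$ [11, 18]. Then $\|Z\|_\infty$ has the Gamma distribution with shape $m$ and scale $1/\varepsilon$. Theorem 3 applies with $b=2/\varepsilon$ and $\Lambda=m\ln2$.

For approximate privacy, add independent Gaussians with standard deviation $\sigma=\sqrt{2m\ln(1.25/\delta^{\mathsf{in}})}/\varepsilon$ [10]. Take $b=\sigma/\sqrt{\ln(m/\delta)}$. Then $\mathbb Ee^{\|Z\|_\infty/b}\le2m\sqrt{m/\delta}$, so $\Lambda=O(\log(m/\delta))$. ◀

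**Proof. (Theorem 5)** First suppose $n<8\cdot10^6$. Let one client give score $1$ to only the first candidate, or to only the second, and let all others submit $0$. These two inputs are two neighbouring steps apart. On one of them, any other fixed client errs with probability at least $1/(1+e^{2\varepsilon})$. This proves the bound for bounded $n$.

Otherwise, take $\eta=10^{-3}$ and
$$k=\min\{\lfloor m/2\rfloor,\lfloor n/(4\cdot10^6)\rfloor\},\qquad s=\min\{\lfloor n/2\rfloor,\lfloor k/(2\varepsilon)\rfloor\}.$$
Then $\varepsilon\le1/20$, $\eta k^{5\varepsilon}\le10^{-3}e^{1/3}<1/700$ and $2k/\eta^2\le n/2$. Proposition 6 applies, and $s=\Omega(\min\{n,m/\varepsilon\})$. ◀

**Proof. (Proposition 6)** Suppose that the regret is at most $s/400$.

*The inputs.* Use $s$ clients as *voters* and all others as receivers. For $g\in G$, voter $i$ gives score $1$ to candidate $j$ if $i\le g_j$, and to candidate $-j$ otherwise. All other scores are $0$. Write $v(g)$ and $p(g)$ for the values at this input, and $P_g$ for the law of $V$.

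Adjacent vertices differ in the input of one voter, which is two neighbouring steps. Thus $P_g\le e^{2\varepsilon}P_{g'}$. By Lemma 7 and Markov's inequality, $P_g$ puts mass at least $0.96$ within distance $\rho=25\eta$ of $v(g)$. Lemma 9 with $\kappa=2\varepsilon$ gives a chain map $\varphi$ with radius $r=125\eta k^{5\varepsilon}$. Note that
$$r+2\rho\le175\eta k^{5\varepsilon}\le1/4.$$

*The boundary.* Translate $Q$ so that its centre is the origin. At a vertex $z$, candidate $a$ now has score $s/2+\langle e_a,z\rangle$. If $z\in\partial Q$, the best score is $s$. Let
$$I(z)=\{a:\langle e_a,z\rangle\ge s/4\}.$$
Every candidate outside $I(z)$ loses more than $s/4$, so $p(z)$ gives $I(z)$ mass at least $0.99$.

For a cell $\sigma\subseteq\partial Q$, let $I(\sigma)$ be the union of $I(z)$ over its vertices. It contains no pair $\{a,-a\}$, because $s/2>1$. Define
$$D(\sigma)=\{u\in\mathbb R^k:\langle e_a,u\rangle>0\text{ for some }a\in I(\sigma)\}.$$
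These sets increase with $\sigma$ and avoid the origin. Each is star-shaped about $\sum_{a\in I(\sigma)}e_a$, and hence contractible. Moreover $\sigma\subseteq D(\sigma)$, since $\sigma$ lies in a facet $\langle e_a,z\rangle=s/2$.

*The image covers a ball.* Fix $y$ with $\|y\|\le1/2$, and a cell $\sigma\subseteq\partial Q$. A point $u$ in the support of $\varphi(\sigma)$ is within $r$ of $v(z)$ for some vertex $z$ of $\sigma$. Lemma 8, applied to $I(z)$, gives a vector $w$ with
$$\langle w,u-y\rangle\ge0.89-r-0.5>0.$$
Hence $u-y\in D(\sigma)$.

By (T2), the translate of the cycle $\varphi(\partial Q)$ by $-y$ is homologous to $\partial Q$ in $\mathbb R^k\setminus\{0\}$. It is therefore not a boundary in that space. But it bounds the translate of $\varphi(Q)$, so the support of $\varphi(Q)$ contains $y$. Thus every point of the ball of radius $1/2$ lies within $r$ of $v(G)$.

*Packing.* Choose a maximal set $Z\subseteq G$ whose $v$-values are pairwise more than $2\rho$ apart. The balls of radius $r+2\rho\le1/4$ around these values cover the ball of radius $1/2$. Comparing volumes gives $|Z|\ge2^k$.

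Let $P_\bot$ be the law of $V$ when all voters submit dummies. Every input in our family is $s$ neighbouring steps from this one, so $P_\bot\ge e^{-\varepsilon s}P_g$. The balls of radius $\rho$ around the points of $v(Z)$ are disjoint. Therefore
$$|Z|\le e^{\varepsilon s}/0.96\le e^{k/2}/0.96<2^k,$$
a contradiction. ◀

**Proof. (Lemma 7)** Number the receivers $1,\dots,N$ and write $\delta=\delta^{\mathsf{out}}$. Fix $i$ and a value $a$ of $Y_i$ with positive probability. Let $P$ be the law of $Y_{<i}$ given $Y_i=a$, and let $P'$ be its unconditional law.

The law $P'$ is a mixture of $P$ and the law given $Y_i\ne a$. Applying Definition 1(b) to $\{a\}$ and to its complement shows that, for every event $\mathcal A$,
$$P(\mathcal A)\le e^\eta P'(\mathcal A)+\delta,\qquad P'(\mathcal A)\le e^\eta P(\mathcal A)+\delta.$$
At points where $P\ge P'$, put $\tilde P=\min(P,e^\eta P')$. At those points,
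$$(\sqrt P-\sqrt{P'})^2\le(\sqrt{\tilde P}-\sqrt{P'})^2+(P-\tilde P)\le\eta^2P/4+(P-\tilde P).$$
The terms $P-\tilde P$ sum to at most $\delta$. Treating the other points symmetrically gives $H^2(P,P')\le\eta^2/2+2\delta\le\eta^2$.

Averaging over $a$, the joint law of $(Y_i,Y_{<i})$ has $H^2$-distance at most $\eta^2$ from the product of its marginals. Equivalently, the conditional law $\pi_i$ of $Y_i$ given $Y_{<i}$ satisfies $\mathbb E H^2(\pi_i,\mathrm{law}(Y_i))\le\eta^2$. Put $\bar\pi=\frac1N\sum_i\pi_i$ and $p=p(\mathbf x)$. By convexity,
$$\mathbb EH^2(\bar\pi,p)\le\eta^2.$$
Also, $\hat p_a-\bar\pi_a$ is an average of martingale differences, so $\mathbb E(\hat p_a-\bar\pi_a)^2\le p_a/N$.

For $\alpha,\beta\ge0$ and $\gamma>0$, we have
$$|\sqrt\alpha-\sqrt\gamma|\le\frac{2|\alpha-\beta|}{\sqrt\gamma}+\frac32|\sqrt\beta-\sqrt\gamma|.$$
If $\beta\ge\gamma/4$, this follows from $|\sqrt\alpha-\sqrt\beta|\le|\alpha-\beta|/\sqrt\beta$. Otherwise, use $|\sqrt\alpha-\sqrt\beta|\le\sqrt{|\alpha-\beta|}\le|\alpha-\beta|/\sqrt\gamma+\sqrt\gamma/4$ and $\sqrt\gamma/4\le|\sqrt\beta-\sqrt\gamma|/2$.

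Apply this inequality to $(\hat p_a,\bar\pi_a,p_a)$ for the $2k$ labelled candidates. Those with $p_a=0$ contribute nothing. Minkowski's inequality gives
$$\Big(\mathbb E\sum_{a}(\sqrt{\hat p_a}-\sqrt{p_a})^2\Big)^{1/2}\le2\sqrt{2k/N}+\tfrac32\eta\le3.5\eta.$$
Passing from these square roots to $\Phi$ multiplies distances by at most $\sqrt2$, and $3.5\sqrt2<5$. ◀

**Proof. (Lemma 8)** Take $w=\sum_{a\in I}\sqrt{p_a/p(I)}\,e_a$. Since $\langle e_a,\Phi(p)\rangle=\sqrt{p_a}-\sqrt{p_{-a}}$, Cauchy–Schwarz gives
$$\langle w,\Phi(p)\rangle\ge\sqrt{p(I)}-\sqrt{1-p(I)}\ge0.89.\qquad◀$$

**Proof. (Lemma 9)** For a cell $\sigma$ of dimension $j\ge1$, define the finite measure
$$\mu_\sigma(w)=\max_{g\text{ a vertex of }\sigma}P_g(w)\,\mathbf 1[\|w-v(g)\|\le\rho].$$
It increases with $\sigma$. Its total mass $|\mu_\sigma|$ is at most $e^{\kappa j}$, since any two vertices of $\sigma$ are at most $j$ edges apart. Set
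$$\lambda_j=1+\frac{1-5\kappa}j,\qquad\tau_1=80\rho^2,\qquad\tau_{j+1}=\tau_j/\lambda_j,$$
and define
$$F_\sigma(u)=-\ln\sum_w\mu_\sigma(w)e^{-\|u-w\|^2/\tau_j},\qquad C(\sigma)=\{u:F_\sigma(u)<(1/5-\kappa)j\}.$$
We establish four properties of these sets.

*(i) They are nested.* Let $\sigma$ be a facet of $\sigma^+$, and let $u\in C(\sigma)$. Since $\mu_{\sigma^+}\ge\mu_\sigma$, Hölder's inequality with exponent $\lambda_j$ gives
$$F_{\sigma^+}(u)\le\lambda_jF_\sigma(u)+(\lambda_j-1)\kappa j<\lambda_jj/5-\kappa j=(1/5-\kappa)(j+1).$$
Thus $C(\sigma)\subseteq C(\sigma^+)$.

*(ii) They stay near the vertex values.* For $u\in C(\sigma)$, consider the probability distribution
$$\nu(w)=\mu_\sigma(w)\exp\big(F_\sigma(u)-\|u-w\|^2/\tau_j\big).$$
By Jensen's inequality,
$$\mathbb E_\nu\frac{\|u-w\|^2}{\tau_j}=F_\sigma(u)+\mathbb E_\nu\ln\frac{\mu_\sigma(w)}{\nu(w)}\le F_\sigma(u)+\ln|\mu_\sigma|<\frac j5.\tag{1}$$
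Furthermore,
$$\ln\frac{j\tau_j}{\tau_1}=\sum_{l=1}^{j-1}\ln\frac{l+1}{l+1-5\kappa}\le\sum_{l=1}^{j-1}\frac{5\kappa}{l+1/2}\le5\kappa\ln j.$$
So some $w$ in the support of $\mu_\sigma$ has $\|u-w\|^2<j\tau_j/5\le16\rho^2j^{5\kappa}$. That point is within $\rho$ of a vertex value. Hence $u$ is within $5\rho k^{5\kappa/2}$ of a vertex value of $\sigma$.

*(iii) For $j\ge2$, every $(j-1)$-cycle in $C(\sigma)$ bounds in $C(\sigma)$.* Differentiating twice gives
$$\nabla^2F_\sigma(u)=\frac2{\tau_j}\mathrm{Id}-\frac4{\tau_j^2}\mathrm{Cov}_\nu(w).$$
A nonpositive eigenvalue of the Hessian corresponds to a covariance eigenvalue of at least $\tau_j/2$. By (1), the covariance has trace less than $j\tau_j/5$. Throughout $C(\sigma)$, the Hessian therefore has fewer than $2j/5\le j-1$ nonpositive eigenvalues.

A cycle has compact support, and $F_\sigma$ grows quadratically. For every sufficiently small linear function $\ell$, some regular sublevel set of $F_\sigma+\ell$ thus contains the cycle and lies inside $C(\sigma)$. By Sard's theorem, we can choose $\ell$ so that all critical points are nondegenerate. Adding $\ell$ does not change the Hessian. By (T1), this sublevel set has the homotopy type of a complex of dimension less than $j-1$, so the cycle bounds in it.

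*(iv) For an edge $\sigma$ with vertices $g,g'$, the segment from $v(g)$ to $v(g')$ lies in $C(\sigma)$.* The measure $P_g$ gives the balls of radius $\rho$ around $v(g)$ and $v(g')$ masses at least $0.96$ and $0.96e^{-\kappa}$. These sum to more than $1$, so the balls meet.

Every point $u$ of the segment is then within $\rho$ of an endpoint. It is therefore within $2\rho$ of a set of $\mu_\sigma$-mass at least $0.96$, and
$$F_\sigma(u)\le4\rho^2/\tau_1-\ln0.96<0.1\le1/5-\kappa.$$

We now construct $\varphi$ by induction on dimension. Send vertices to their values and edges to the segments in (iv). For a cell $\sigma$ of dimension at least $2$, the chain $\varphi(\partial\sigma)$ is a cycle, and it lies in $C(\sigma)$ by (i). Use (iii) to choose $\varphi(\sigma)$ in $C(\sigma)$ with that boundary. Property (ii) gives the required support. ◀

**Proof. (Theorem 10)** Let $k$ be the largest power of two that is at most $m/2$. Let $M$ be a $k\times k$ Hadamard matrix, so that $M$ has entries $\pm1$ and $M^{\mathsf T}M=k\,\mathrm{Id}$. Put
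$$A=\frac{\sqrt k}{25\varepsilon\eta},\qquad K=\{z\in\mathbb R^k:\|Mz\|_\infty\le A\}.$$
Then $A\ge8k$, $K\subseteq[-A,A]^k$ and $\mathrm{vol}(K)=(2A/\sqrt k)^k$. Suppose that the regret is at most $A/800$.

*The inputs.* Use $k$ blocks of $\lceil A\rceil+1$ clients each, and let all others be receivers. For $C$ large enough, there are at least $2k/\eta^2$ receivers.

Let $g\in\mathbb Z^k$ satisfy $\|g\|_\infty\le\lceil A\rceil+1$. In block $j$, the first $|g_j|$ clients give each labelled candidate $a$ the score $(1+\mathrm{sign}(g_j)\langle e_a,Me_j\rangle)/2$. They give unlabelled candidates score $0$. The rest of the block submit dummies. Adjacent lattice points give neighbouring inputs, and
$$q_a=\big(\|g\|_1+\langle e_a,Mg\rangle\big)/2.$$

Let $f(g)=\mathbb E_gV$. By Lemma 7, $\|f(g)-v(g)\|\le5\eta$. Extend $f$ multilinearly, by setting $f(z)=\mathbb Ef(g)$, where $g$ is obtained by independent unbiased rounding of the coordinates of $z$.

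*The derivative.* Let $g,g'$ be adjacent, and let $P,P'$ be the corresponding laws of $V$. Define $h$ by clipping $P'/P-1$ to $[e^{-\varepsilon}-1,e^\varepsilon-1]$, with $h=0$ where $P=0$. Input privacy gives
$$P'-P=hP+\xi,\qquad|h|\le2\varepsilon,\qquad\sum_w|\xi(w)|\le2\delta^{\mathsf{in}}.$$
Since $\|V-v(g)\|\le2$,
$$f(g')-f(g)=\mathbb E_g[(V-v(g))h(V)]+\zeta,\qquad\|\zeta\|\le4\delta^{\mathsf{in}}.\tag{2}$$
In particular, $\|f(g')-f(g)\|\le12\varepsilon\eta$.

For a vertex $g$ of a unit cube, let $J(g)$ be the matrix whose $j$-th column is the increment of $f$ along the $j$-th edge of that cube at $g$, taken in the positive direction. By (2), $J(g)$ equals $\mathbb E_g[(V-v(g))\mathbf h^{\mathsf T}]$ plus an error matrix. Here $\|\mathbf h\|\le2\varepsilon\sqrt k$, and each error column has norm at most $4\delta^{\mathsf{in}}$. Thus
$$\|J(g)\|_*\le10\varepsilon\eta\sqrt k+4k\delta^{\mathsf{in}}\le12\varepsilon\eta\sqrt k.$$
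Inside the cube, $Df(z)$ is the average of $J(g)$ under the rounding, so it obeys the same bound. The AM–GM inequality gives, almost everywhere,
$$|\det Df(z)|\le(12\varepsilon\eta/\sqrt k)^k.\tag{3}$$

*The image covers a ball.* Let $z\in\partial K$. The Efron–Stein inequality gives
$$\mathbb E\|f(g)-f(z)\|^2\le k(12\varepsilon\eta)^2/4.$$
Some rounding $g$ of $z$ therefore satisfies $\|f(g)-f(z)\|\le6\varepsilon\eta\sqrt k\le0.03$, and hence $\|v(g)-f(z)\|\le0.13$.

Put $I=\{a:\langle e_a,Mz\rangle\ge A/2\}$. We have $\|Mz\|_\infty=A$ and $\|M(g-z)\|_\infty\le k\le A/8$. So at $g$, every candidate outside $I$ loses at least $A/8$, and $p(g)$ gives $I$ mass at least $0.99$. Lemma 8 provides a vector $w$ such that, whenever $\|y\|\le1/2$,
$$\langle w,f(z)-y\rangle\ge0.89-0.13-0.5>0,\qquad\langle w,Mz\rangle>0.$$
The straight-line homotopy between $f-y$ and $M$ thus never vanishes on $\partial K$. The map $f-y$ has the same nonzero Brouwer degree as $M$, so $y\in f(K)$.

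*Volume.* The ball of radius $1/2$ contains a cube of side $1/\sqrt k$. The area formula and (3) give
$$k^{-k/2}\le\mathrm{vol}(f(K))\le\Big(\frac{24\varepsilon\eta A}k\Big)^k=\Big(\frac{24}{25}\Big)^kk^{-k/2},$$
a contradiction. The regret therefore exceeds $A/800=\Omega(\sqrt m/(\varepsilon\eta))$. ◀

**Proof. (Corollary 11)** (a) In the proofs of Theorem 5 and Proposition 6, make each voter a buyer who accepts exactly the candidates it scores $1$. Make every receiver a seller who accepts all prices. There are at least as many sellers as buyers, so $\min(B_a,S_a)=B_a$ is the original score. Those proofs use only that the receivers' inputs are fixed and non-dummy, so they apply unchanged.

(b) For limit orders, $B_a$ and $S_a$ are suffix and prefix sums of two histograms of limit prices. Use the binary tree mechanism [9] on each histogram, with $d=\lceil\log_2m\rceil+1$ levels and Laplace noise of scale $d/\varepsilon$ at every node. One order affects $d$ nodes, so the result is $(\varepsilon,0)$-differentially private.

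Each estimated count contains at most $d$ noise terms. Let $\tilde q_a$ be the minimum of the two estimates at price $a$, and take $b=2d/\varepsilon$. Each noise term $\xi$ satisfies $\mathbb Ee^{\pm\xi/b}=4/3$, so
$$\mathbb E\exp(\|\tilde q-q\|_\infty/b)\le4m(4/3)^d.$$
Theorem 3 applies with $\Lambda=O(\log m)$ and gives the stated regret. ◀
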